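# No Eigenbasis Needed: One Identity Proves Filtered Parameter Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal recently showed that, in the lazy regime, a student distilled from its teacher's initialization receives the teacher's parameter displacement through the filter $I-e^{-\eta tK}$ and converges to an orthogonal projection of that displacement. His proof solves a linear differential equation, quotes the limit of the matrix exponential, and diagonalizes $K$. We show that the first step already contains the other two. It produces one identity from which the whole theorem can be read off. In particular, convergence follows by squaring the identity and keeping one term of a series of nonnegative numbers. The proof needs no spectral theorem, compactness argument, or differential inequality.

Keywords: Knowledge distillation; subliminal learning; gradient flow; lazy training; matrix exponential.

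## 1 Introduction

A student that shares its teacher's initialization can inherit the teacher's behaviour from unrelated queries [6]. Agarwal [1] finds that this extends to memorized records and backdoors. His explanation, and his main theorem, is *filtered parameter transport* [1, Theorem 1]. It gives the student's trajectory, its predictions, its limit, and its rate along each eigenvector of a positive semidefinite matrix $K$.

The trajectory is a routine computation. The real work lies in the limit, since $K$ may be singular. The proof in [1] is short because it quotes this part: it takes as known that $e^{-\eta tK}$ tends to the projector onto the null space of $K$. The usual justifications build an orthonormal eigenbasis or carry out a separate stability analysis of the flow.

**Approach.** Let $r$ be the student's remaining gap to the teacher and $\Delta$ the initial gap. Solving the flow gives

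$$\Delta=e^{\eta tK}r .$$

One normally inverts this at once and studies $e^{-\eta tK}$, whose series alternates in sign. We leave it uninverted. Then $\|\Delta\|^2$ is a sum of nonnegative terms, one of which is $2\eta^2t^2\|Kr\|^2$. This forces $Kr\to0$, and the limit follows.

**Contributions.** (i) We prove the full theorem from this identity, with no added hypothesis (§4.2). (ii) We check that the same series also gives the usual convergence rates (§4.3). (iii) We list the steps of the existing proofs that are removed (§5). The theorem and the rates are known, and our contribution is the simpler argument.

## 2 Related Work

**Subliminal learning.** Cloud et al. [6] analyze one distillation step from a shared initialization. Madl [8] identifies that step, to first order, with a Gauss–Newton matrix applied to the teacher's displacement. Chen et al. [5] derive the discrete-time filter for steering vectors and obtain its limit in an eigenbasis. We prove the continuous-time statement of [1] without choosing a basis.

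**Least-squares gradient flow.** The filter and its limit are classical, going back to Landweber [7] in discrete time and Showalter [11] in continuous time. Boţ et al. [3] treat Showalter's flow using spectral measures. The closest argument to ours is that of Ali, Kolter and Tibshirani [2]. They verify the closed form by differentiation, bound the scalar exponential by its Taylor series, and transfer the bound to matrices by diagonalization. We truncate the matrix series directly, so no transfer is needed.

**Proofs without diagonalization.** Avoiding the spectral theorem is not new in itself. Phuong and Lampert [9] prove a projection limit for linear distillation with cross-entropy loss, using strong convexity along the data span. Lyapunov functions give convergence for convex gradient flows [12]. Energy estimates give a $1/t$ bound on the velocity of a flow generated by a nonnegative self-adjoint operator [4, Theorem 7.7]. These methods apply well beyond the present setting. For the theorem of [1], we obtain the needed bound from the identity that already gives the trajectory.

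**Borrowed ingredients.** The integrating factor is textbook material. So is the even/odd argument that powers of a positive operator are positive, which appears in elementary constructions of operator square roots [10]. We know of no earlier proof that combines them as below, although an argument this elementary may exist as folklore.

## 3 Problem Setting

**Teacher and student.** We use the setting of [1]. A model $f(x;\theta)$ has parameters $\theta\in\mathbb R^p$, and $g$ denotes those of its outputs that are released. The shared initialization is $\theta_0$ and the teacher is $\theta_T=\theta_0+\Delta$, where $\Delta$ may be any vector. Given a query distribution $Q$ and a rate $\eta>0$, the student follows

$$\dot\theta_S=-\eta\nabla\mathcal L_Q(\theta_S),\qquad \theta_S(0)=\theta_0,\qquad \mathcal L_Q(\theta)=\tfrac12\,\mathbb E_{z\sim Q}\|g(z;\theta)-g(z;\theta_T)\|^2 .\tag{1}$$

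**Channel operator.** Let $J_f$ and $J_g$ be the parameter Jacobians at $\theta_0$. Put

$$K=\mathbb E_{z\sim Q}\big[J_g(z)^\top J_g(z)\big],$$

where the expectation is finite, as in [1]. This matrix is symmetric, and $y^\top Ky=\mathbb E\|J_g(z)y\|^2\ge0$ for all $y$. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(K)$. In [1] these matrices are called $K_Q$ and $\Pi_Q$.

**Assumption 1** (Lazy regime [1]). *The model is affine in its parameters throughout teacher and student training: $f(x;\theta)=f(x;\theta_0)+J_f(x)(\theta-\theta_0)$.*

As in the proof in [1], the gradient in (1) is that of this affine model.

## 4 Theory: Transport from One Identity

### 4.1 The exponential

We use the definition $e^{sK}=\sum_{n\ge0}s^nK^n/n!$ and the two rules

$$\frac{d}{ds}e^{sK}=e^{sK}K,\qquad e^{sK}e^{s'K}=e^{(s+s')K}.\tag{2}$$

The series converges absolutely because $\|K^n\|\le\|K\|^n$. The rules therefore follow as they do for numbers, by termwise differentiation and the binomial theorem. Every term of the series is symmetric, so $e^{sK}$ is symmetric.

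### 4.2 Parameter transport

**Theorem 1** (Filtered parameter transport [1]). *If Assumption 1 holds, then for every $t\ge0$*

$$\theta_S(t)-\theta_0=(I-e^{-\eta tK})\Delta.\tag{3}$$

*Moreover:*

*(i) $f(x;\theta_S(t))-f(x;\theta_0)=J_f(x)(I-e^{-\eta tK})\Delta$ at each input $x$.*

*(ii) $\theta_S(t)\to\theta_0+\Pi\Delta$ as $t\to\infty$.*

*(iii) If $Ku=\lambda u$, transport along $u$ has rate $\eta\lambda$, that is, $u^\top(\theta_S(t)-\theta_0)=(1-e^{-\eta\lambda t})\,u^\top\Delta$.*

*Proof.* Put $\tau=\eta t$ and $r=\theta_T-\theta_S(t)$, so that $\theta_S(t)-\theta_0=\Delta-r$. By Assumption 1 the loss is $\frac12r^\top Kr$, so $\dot r=-\eta Kr$. Hence $e^{\tau K}r$ has derivative zero and keeps its initial value:

$$\Delta=e^{\tau K}r=r+\tau Kr+\tfrac{\tau^2}{2}K^2r+\cdots.\tag{4}$$

Multiplying (4) by $e^{-\tau K}$ gives (3), and applying $J_f(x)$ to (3) gives (i). Multiplying (4) by $u^\top$ gives $u^\top\Delta=e^{\tau\lambda}u^\top r$, which is (iii).

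For (ii), take the squared norm of (4):

$$\|\Delta\|^2=r^\top e^{2\tau K}r=\sum_{n\ge0}\frac{(2\tau)^n}{n!}\,r^\top K^nr\;\ge\;2\tau^2\|Kr\|^2.\tag{5}$$

The inequality keeps only the term $n=2$. It is valid because, with $y=K^{\lfloor n/2\rfloor}r$, each $r^\top K^nr$ equals $y^\top y$ or $y^\top Ky$ and is therefore nonnegative. Thus $Kr\to0$.

The columns of $\Pi$ lie in $\operatorname{range}(K)$, so $\Pi=KM$ for a fixed matrix $M$, and transposing gives $\Pi=M^\top K$. By (4), $\Delta-r$ lies in $\operatorname{range}(K)$. Therefore

$$\Delta-r=\Pi(\Delta-r)=\Pi\Delta-M^\top Kr\;\longrightarrow\;\Pi\Delta.\qquad\blacksquare$$

No existence or uniqueness theorem for differential equations is hidden here. The proof shows that every solution of (1) satisfies (3), and (3) is a solution by (2). The rank of $K$ is unrestricted, and (iii) covers every eigenvector, including those with $\lambda=0$.

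### 4.3 Rates from the discarded terms

Theorem 1 is now fully proved. Diagonalization and energy estimates also give bounds on the speed of convergence, which the theorem does not state. The other terms of (5) recover such bounds.

**Corollary 1** (Rates). *Under Assumption 1, for all $t\ge0$,*

$$\|\theta_S(t)-\theta_T\|^2+4\eta t\,\mathcal L_Q(\theta_S(t))+2\eta^2t^2\,\|\nabla\mathcal L_Q(\theta_S(t))\|^2\le\|\Delta\|^2.\tag{6}$$

*There is also a $\mu>0$ such that $\|Ky\|\ge\mu\|y\|$ for all $y\in\operatorname{range}(K)$, and for every such $\mu$,*

$$\|\theta_S(t)-\theta_0-\Pi\Delta\|\le\sqrt2\,e^{-\eta\mu t}\,\|\Delta\|.\tag{7}$$

*Proof.* Keeping the terms $n=0,1,2$ of (5) gives (6).

For $y\in\operatorname{range}(K)$ we have $y=M^\top Ky$, so any $\mu>0$ with $\mu\|M^\top\|\le1$ is admissible. Now fix any admissible $\mu$. Transposing $\Pi K=K$ gives $K\Pi=K$. Together with $\|r\|\ge\|\Pi r\|$, this yields $\|K^jr\|\ge\mu^j\|\Pi r\|$ for all $j\ge0$. Keeping the even terms of (5), we get

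$$\|\Delta\|^2\ge\cosh(2\tau\mu)\,\|\Pi r\|^2\ge\tfrac12e^{2\tau\mu}\|\Pi r\|^2 .$$

Finally, $\theta_S(t)-\theta_0-\Pi\Delta=-\Pi r$ by the last display of §4.2. ∎

Inequality (6) is the classical energy estimate behind [4, Theorem 7.7]. In spectral language, the best $\mu$ for $K\ne0$ is the smallest positive eigenvalue, so (7) has the same exponent as the bound obtained by diagonalization.

## 5 Comparison with Existing Proofs

Every proof of Theorem 1 must compute the gradient and solve a linear equation, because (3) is part of the statement. Table 1 lists what each method needs in addition in order to reach the limit.

Table 1: The source of convergence in each method. Each also uses elementary linear algebra to identify the limit.

| Method | Additional work |
|---|---|
| Quoted limit [1] | The fact $e^{-\tau K}\to I-\Pi$, which, given (3), is statement (ii) itself |
| Spectral [2, 3, 5] | The spectral theorem, followed by a scalar limit in each spectral coordinate |
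| Restricted strong convexity [9] | A positive curvature constant on the range, a differential inequality for the loss, and a bound on distance in terms of loss |
| Energy or Lyapunov [4, 12] | An auxiliary time-weighted energy, its derivative along the flow, and a monotonicity argument |
| This paper | One nonnegative term in the square of (4) |

**Against the spectral proof.** That proof needs an orthonormal eigenbasis. Constructing one requires an existence argument for an eigenvector, usually by compactness or the fundamental theorem of algebra, and then induction on the dimension. Display (5) takes the place of all of this. Part (iii) needs no eigenbasis either, because it concerns an eigenvector that is already given.

**Against the energy proof.** This is the nearest elementary alternative. In our notation, one introduces

$$E=\|r\|^2+2\tau\,r^\top Kr+2\tau^2\|Kr\|^2$$

and checks that its derivative in $\tau$ collapses to $-4\tau^2\,r^\top K^3r\le0$. One may omit the last term of $E$, at the price of a further inequality to pass from small loss to small gradient. Either way, a function must be chosen and a second differentiation carried out. But $E$ is just the first three terms of the series in (5). The whole series is already known to be constant by (4), so both steps disappear.

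## 6 Discussion

**Why the direction of time matters.** For a positive number $\lambda$, the elementary proof that $e^{-\tau\lambda}\to0$ bounds $e^{\tau\lambda}$ below by one term of its series. Diagonalization serves to reduce the matrix problem to this case. The scalar argument uses only that the powers of $\lambda$ are nonnegative. The powers of $K$ are nonnegative as quadratic forms, so the reduction can be skipped.

**Limitations.** The printed proof in [1] occupies only a few lines, and ours is not shorter on the page if the limit of $e^{-\tau K}$ and the spectral theorem are granted for free. The simplification is in the complete argument, which proves that limit and introduces no other theorem in its place. As in [1], the result concerns gradient flow for the squared loss under exact linearization.

## 7 Conclusion

Filtered parameter transport follows from the identity $\Delta=e^{\eta tK}(\theta_T-\theta_S(t))$. Inverting it gives the trajectory and the predictions, pairing it with an eigenvector gives the rate, and squaring it gives the limit.
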